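# The Price of Stability in Single Origin–Destination Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed-autonomy routing model of Lazar, Coogan and Pedarsani, two equilibria of one network can differ in total delay by a factor $k^\sigma$, where $k$ is the degree of asymmetry between the vehicle types and $\sigma$ is the degree of the delay functions. We ask how far the *best* equilibrium can be from the optimum when all vehicles share an origin and a destination and have at least two routes. This ratio, the price of stability, is governed by the topology of the network. We study one-sided asymmetry under both capacity models and two-sided asymmetry under the first. On series-parallel networks we find the price of stability exactly in the one-sided case and within a factor of three in the two-sided case. It grows as $k^{\sigma/(\sigma+1)}$. A fixed acyclic network has this growth rate if and only if it contains no *interchange*, that is, two disjoint lanes with crossovers in both directions. With an interchange, the one-sided price of stability grows as $k^{\sigma(\sigma+1)/(2\sigma+1)}$, and the two-sided one equals $((k+1)/2)^\sigma$ whenever this number is at least $9(\sigma+1)/8$.

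## I. INTRODUCTION

Autonomous vehicles can form platoons, so the capacity of a road depends on which vehicles use it. Lazar, Coogan and Pedarsani [1] showed that this can make selfish routing very inefficient. If the road space needed by the two vehicle types differs by a factor of at most $k$, and delays have degree at most $\sigma$, then the price of anarchy (PoA) is of order $k^\sigma$. Two parallel roads already attain this order.

The PoA describes the worst equilibrium. With one vehicle type all equilibria have the same total delay, but in mixed autonomy they do not. Indeed, the two-road network of [1] with PoA $k^\sigma$ also has an equilibrium that is socially optimal. A planner can recommend such a routing without tolls or altruism, because no driver gains by deviating. It is therefore natural to ask how much of the inefficiency survives at the best equilibrium. The ratio of its cost to the optimal cost is the *price of stability* (PoS).

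**Motivating Example.** In Fig. 1, one unit of each vehicle type travels from $s$ to $t$. Write $x$ and $y$ for the human-driven and autonomous flow on a road. Roads marked H have delay $(x+ky)^\sigma$, and roads marked A have delay $(kx+y)^\sigma$. A link joins $u$ and $v$, with constant delay $\delta$ in each direction.

```
      +---H---> u ---A---+
      |         ^        v
      s         | δ      t
      |         v        ^
      +---A---> v ---H---+
```
*Fig. 1. A network with an interchange.*

Send the human-driven vehicles over the two H roads and the autonomous vehicles over the two A roads. This costs $4+2\delta$, and for $\delta=0$ it is both optimal and an equilibrium. For $\delta>0$, no equilibrium uses the link in both directions. Example 2 below turns this observation into the following statement.

**Proposition 1.** *In Fig. 1 the best equilibrium is optimal when $\delta=0$. As $\delta\downarrow0$, every equilibrium costs at least $((k+1)/2)^\sigma-o(1)$ times the optimum.*

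We show that, among acyclic networks, this pattern is the only obstacle to a PoS that is sublinear in $k$. For one origin–destination pair and the cost classes of Section III, we

1. determine the PoS of series-parallel networks, exactly under one-sided asymmetry and within a factor of three under two-sided asymmetry,
2. bound the PoS of all networks, and show that any interchange attains the order of this bound (and its exact value for large two-sided asymmetry), and
3. prove that every acyclic network with at least two routes and no interchange has the series-parallel growth rate in $k$.

For $\sigma=4$ and two-sided asymmetry $k=3$, the PoA is at least $81$. The PoS is exactly $16$ with an interchange, less than $8.6$ on series-parallel networks, and about $3.51$ on parallel roads.

## II. RELATED WORK

### A. Mixed Autonomy

The model, the distinction between one-sided and two-sided asymmetry, and the two-road examples that we build on come from [1]. Mehr and Horowitz [2] study how equilibrium delay changes as autonomy increases. Other work improves equilibria through tolls [3], Stackelberg routing [4] or altruistic vehicles [5]. Here every vehicle is selfish and nothing is charged. To our knowledge, the only previous upper bounds on the PoS in this model are the PoA bounds, of order $k^\sigma$.

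### B. Price of Stability

The study of the best equilibrium goes back to Schulz and Stier-Moses [6] and Anshelevich et al. [7]. Krichene et al. [8] and Bıyık et al. [9] compute best equilibria on parallel roads in a different model, where each road has a free-flow and a congested regime. Our Lemma 4 uses the road-by-road variational argument of Correa, Schulz and Stier-Moses [10], as does [1].

### C. Network Topology

With one vehicle type, PoS and PoA coincide, and their worst case does not depend on the topology [11]. Milchtaich [12] showed that series-parallel networks are exactly the undirected two-terminal networks free of Braess's paradox. Our Lemma 2 extends to two types the flow comparison that underlies this result. Our obstruction is different from his: the Braess network, whose bridge is one-way, has no interchange.

## III. NETWORK MODEL

A network $G$ is a directed multigraph with $N$ roads, an origin $s$ and a destination $t$. A *route* is a simple $s$–$t$ path, and every road lies on some route. The demand $D=(X,Y)\neq0$ consists of $X$ units of human-driven and $Y$ units of autonomous flow. For vectors in $\mathbb R^2_{\ge0}$, inequalities are componentwise and $|(x,y)|=x+y$.

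A *routing* $z$ distributes the demand over routes and puts flow $z_i=(x_i,y_i)$ on road $i$. Both types experience the delay $c_i(z_i)$ there. The social cost is $C(z)=\sum_i|z_i|c_i(z_i)$. Let $\Lambda(z)$ be the least delay of a route. The routing is an *equilibrium* if every used route has delay $\Lambda(z)$, or equivalently if $C(z)=|D|\Lambda(z)$.

We use the existence theorem for variational inequalities [13] in the following form.

**(VI)** *If $K$ is a nonempty polytope and $\Psi_z$ is a linear functional depending continuously on $z\in K$, then some $z\in K$ minimizes $\Psi_z$ over $K$.*

### A. Capacity Models

Let $h_i>0$ and $\bar h_i>0$ be the space taken on road $i$ by a nonplatooned and a platooned vehicle. In model 1 an autonomous vehicle platoons behind any vehicle. In model 2 it platoons only behind another autonomous vehicle. The ratio of flow to capacity in [1] is proportional to the *load*

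$$
\ell_i(x,y)=\begin{cases}h_ix+\bar h_iy&\text{(model 1)},\\[2pt] h_i(x+y)-(h_i-\bar h_i)\dfrac{y^2}{x+y}&\text{(model 2)},\end{cases}
$$

with $\ell_i(0,0)=0$.

### B. Delay Model

Delays have the form

$$c_i=t_i+\rho_i\ell_i^{\sigma_i},\qquad t_i,\rho_i\ge0,\quad 1\le\sigma_i\le\sigma .$$

Fix $k\ge1$ and $\sigma\ge1$. We consider three classes of such functions:

- $\mathcal C^1$: model 1 with *one-sided* asymmetry, $1\le h_i/\bar h_i\le k$;
- $\mathcal C^2$: model 2 with one-sided asymmetry;
- $\mathcal C^\pm$: model 1 with *two-sided* asymmetry, $1/k\le h_i/\bar h_i\le k$.

We write $\mathrm{PoS}(G,\mathcal C)$ for the supremum, over demands and over delays from $\mathcal C$, of the least equilibrium cost divided by the optimal cost. Here $0/0=1$.

Each class has a growth function

$$
g(m)=\begin{cases}1+km&\text{for }\mathcal C^1\text{ and }\mathcal C^\pm,\\[2pt] \dfrac{1+2km+km^2}{1+m}&\text{for }\mathcal C^2 .\end{cases}
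$$

In all cases $1+km\le g(m)\le1+2km$.

**Lemma 1.** *On every road in these classes:*

(a) *The load is continuous, homogeneous of degree one, strictly increasing in each argument, and at least $h_ix+\bar h_iy$. If $\ell_i(z')\le r\ell_i(z)$ with $r\ge1$, then $c_i(z')\le r^\sigma c_i(z)$.*

(b) *If $z'\ge z$ and $|z'|=(1+m)|z|$ with $m\ge0$, then $c_i(z')\le g(m)^\sigma c_i(z)$.*

(c) *In $\mathcal C^1$ and $\mathcal C^2$, converting human-driven flow into autonomous flow does not increase $c_i$.*

Proofs of all lemmas are in the Appendix.

### C. Network Structure

A network is *series-parallel* if it is a single road, or is obtained by joining two series-parallel networks in series or in parallel.

**Definition 1.** Suppose two routes coincide except between nodes $a$ and $b$, where they follow internally disjoint paths, called *lanes*. A *crossover* is a directed path from an interior node of one lane to an interior node of the other, with no further node on either route. The lanes form an *interchange* if there is a crossover in each direction. The two crossovers may meet.

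## IV. BOUNDING THE PRICE OF STABILITY

This section proves the upper bounds. The lower bounds in the theorems come from the examples of Section V. Put $p=\sigma/(\sigma+1)$ and, for each class,

$$
B=\max_{m\ge0}\ \frac{1+m}{m+g(m)^{-\sigma}} . \tag{1}
$$

This constant satisfies

$$\tfrac12k^p\le B\le3^\sigma k^p . \tag{2}$$

For the lower bound, take $m=k^{-p}$, so that $(km)^{-\sigma}=m$. For the upper bound, the ratio in (1) is at most $1+1/m$, which handles $m\ge k^{-p}$. It is also at most $g(m)^\sigma$, which handles $m\le k^{-p}$.

### A. Series-Parallel Networks

**Theorem 1.** *Let $G$ be series-parallel with at least two routes.*

(a) *For $\mathcal C\in\{\mathcal C^1,\mathcal C^2\}$, $\ \mathrm{PoS}(G,\mathcal C)=B$.*

(b) *$B\le\mathrm{PoS}(G,\mathcal C^\pm)\le3B-2$.*

*Proof.* We first rearrange an optimal routing so that no route in its support is slow, and then pass to an equilibrium. For a routing $q$, let $M(q)$ be the largest delay under $q$ of a route all of whose roads carry flow.

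**Lemma 2.** *For every routing $q$ on a series-parallel network, there is an equilibrium $z$ with the same demand and $\Lambda(z)\le M(q)$.*

The rearrangement uses sets $\mathcal S(D,\gamma)\subseteq\mathbb R^2_{\ge0}$, indexed by $D\ne0$ and $\gamma>0$. They list demands that a network can carry with $M\le1$, given that it can carry $D$ at social cost $\gamma$.

**Lemma 3.** *Suppose that*

(i) *$\mathcal S(D_1+D_2,\gamma_1+\gamma_2)\subseteq\mathcal S(D_1,\gamma_1)+\mathcal S(D_2,\gamma_2)$, and*

(ii) *$\gamma\,c_i(D')\le|D|\,c_i(D)$ for every road $i$ and every nonzero $D'\in\mathcal S(D,\gamma)$.*

*If a series-parallel network has demand $D\in\mathcal S(D,\gamma)$, then some equilibrium costs at most $|D|/\gamma$ times the optimum.*

For part (a), let $\mu=1-1/B>0$. By (1),

$$1-\mu(1+m)\le g(m)^{-\sigma}\qquad\text{for all }m\ge0. \tag{3}$$

We choose sets in which autonomous vehicles are the last to be displaced:

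$$\mathcal S(D,\gamma)=\bigl\{D'=(X',Y'):\ \mu|D'|\le(|D|-\gamma)_+,\ \ Y'\ge\min(Y,|D'|)\bigr\}.$$

To check (i), let $D=D_1+D_2$ and $D'\in\mathcal S(D,\gamma_1+\gamma_2)$. The positive part is subadditive, so $|D'|=F_1+F_2$ with $0\le\mu F_j\le(|D_j|-\gamma_j)_+$. Moreover,

$$\min(Y_1,F_1)+\min(Y_2,F_2)\le\min(Y,|D'|)\le Y'\le F_1+F_2 .$$

Hence $Y'=Y_1'+Y_2'$ with $\min(Y_j,F_j)\le Y_j'\le F_j$, and the vectors $(F_j-Y_j',Y_j')$ give the required split.

To check (ii), note that $D'\neq0$ implies $\gamma\le|D|-\mu|D'|$. There are two cases.

- If $|D'|\le|D|$, then $D'$ arises from $D$ by deleting vehicles, human-driven ones first, and then converting some human-driven flow. Thus $c_i(D')\le c_i(D)$, while $\gamma\le|D|$.
- If $|D'|=(1+m)|D|$ with $m>0$, then $D'$ arises by adding $m|D|$ human-driven vehicles and then converting some human-driven flow. Thus $c_i(D')\le g(m)^\sigma c_i(D)$, while $\gamma\le|D|g(m)^{-\sigma}$ by (3).

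Since $D\in\mathcal S(D,|D|/B)$, Lemma 3 gives the upper bound in (a).

For part (b), let $\phi(u)=(u^{-1/\sigma}-1)_+/k$. Let $\mathcal S(D,\gamma)$ consist of all $D'\ge0$ such that

$$D'\le\bigl((X-\gamma)_+,(Y-\gamma)_+\bigr)+W\quad\text{for some }W\ge0\text{ with }|W|\le|D|\,\phi(\gamma/|D|).$$

The functions $(X-\gamma)_+$, $(Y-\gamma)_+$ and $|D|\phi(\gamma/|D|)$ are convex and homogeneous in $(D,\gamma)$. They are therefore subadditive, which gives (i). If $\gamma\ge|D|$, the set is $\{0\}$. Otherwise $D'\le D+W$, and Lemma 1 gives

$$c_i(D')\le\bigl(1+k\phi(\gamma/|D|)\bigr)^\sigma c_i(D)=\frac{|D|}{\gamma}\,c_i(D),$$

which is (ii).

Let $u\in(0,1)$ solve $u(1+2ku)^\sigma=1$. Then $\phi(u)=2u$, so $D\in\mathcal S(D,u|D|)$ and the PoS is at most $1/u$. Taking $m=2u$ in (1) gives $B\ge(1+2u)/(3u)$, that is, $1/u\le3B-2$. ∎

For $k=1$, the constant $B$ is the classical PoA of [11]. For $\sigma=1$ and model 1 it equals $1+k/(2\sqrt k+1)$, the value of Example 2 in [1]. That example is thus a worst case for the best equilibrium among all one-sided affine series-parallel instances.

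Unlike the bounds of [1], Theorem 1 separates the two capacity models. For $\sigma=4$ and $k=3$, it gives about $3.51$ in model 1 and $4.43$ in model 2.

**Remark 1.** On two or more parallel roads, the value $B$ is exact for $\mathcal C^\pm$ as well. Let $q$ be optimal and put $\lambda=BC(q)/|D|$. We may assume that all used roads have positive delay. For each used road with $c_i(q_i)\le\lambda$, define $m_i$ by $g(m_i)^\sigma c_i(q_i)=\lambda$. This road can accept $m_i|q_i|$ further vehicles of either type within delay $\lambda$. Summing (3) over these roads gives

$$\mu\sum_i(1+m_i)|q_i|\ge|D|-C(q)/\lambda=\mu|D| .$$

So they can absorb the traffic of all other roads, and Lemma 2 applies.

### B. General Networks

**Theorem 2.** *Let $G$ be any network, and put $\kappa=(k+1)/2$ and $\tau=\sigma(\sigma+1)/(2\sigma+1)$.*

(a) *$\mathrm{PoS}(G,\mathcal C^\pm)\le\max\{\kappa^\sigma,\ \tfrac98(\sigma+1)\}$. If $G$ has an interchange, then $\mathrm{PoS}(G,\mathcal C^\pm)\ge\kappa^\sigma$.*

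(b) *For $\mathcal C\in\{\mathcal C^1,\mathcal C^2\}$, $\ \mathrm{PoS}(G,\mathcal C)\le3^{\sigma+1}k^\tau$. If $G$ has an interchange, then $\mathrm{PoS}(G,\mathcal C)\ge2^{-(\sigma+1)}k^\tau$.*

*Proof.* Let $\alpha=Y/|D|$. By (VI), applied to total flows, there is an equilibrium $z$ with $z_i=|z_i|(1-\alpha,\alpha)$ on every road. We call it *type-blind*.

**Lemma 4.** *Let $v_h,v_a>0$ satisfy $v_h\le h_i/\ell_i(1-\alpha,\alpha)$ and $v_a\le\bar h_i/\ell_i(1-\alpha,\alpha)$ for all $i$. For $\nu>0$, put $\psi(v)=\min\{1,(\sigma+1)\nu^\sigma v^p\}$. Then every routing $q$ satisfies*

$$C(q)\ge\bigl[(1-\alpha)\psi(v_h)+\alpha\psi(v_a)-\sigma\nu^{\sigma+1}\bigr]\,C(z).$$

For part (a), the class grows with $k$, so it suffices to treat the case $K:=\kappa^\sigma/(\sigma+1)\ge9/8$. By symmetry of the types, write $\alpha=(1+u)/2$ with $0\le u\le1$, and put $\eta=u(k-1)/(k+1)$. We may take

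$$\frac1{v_h}=1+(k-1)\alpha=\kappa(1+\eta),\qquad\frac1{v_a}=1+(k-1)(1-\alpha)=\kappa(1-\eta).$$

With $\nu=\kappa^{-p}$, the bracket in Lemma 4 equals $\kappa^{-\sigma}\bigl((\sigma+1)S-\sigma\bigr)$, where

$$S=\frac{1-u}{2}(1+\eta)^{-p}+\frac{1+u}{2}\min\{K,(1-\eta)^{-p}\}.$$

It remains to show that $S\ge1$. If the minimum is its second entry, convexity gives $S\ge(1-u\eta)^{-p}\ge1$. Otherwise, since $(1+\eta)^{-p}\ge1/(1+u)$,

$$S\ge\frac1{1+u}+\frac9{16}(1+u)-\frac12\ge1$$

by the arithmetic–geometric mean inequality.

For part (b), put $m=1-\alpha$. In both models we may take $v_h=1$ and $v_a=1/(1+2km)$. Let $m_1=k^{-\sigma/(2\sigma+1)}$, so that $(km_1)^{-p}=m_1$, and let $V=m+(1-m)v_a^p$.

If $m\ge m_1$, then $V\ge m_1$. Otherwise $V\ge v_a^p\ge(3km_1)^{-p}\ge m_1/3$. Take $\nu=m_1/3$, so that $V\ge\nu$ and $(\sigma+1)\nu^\sigma\le1$. The bracket then equals

$$(\sigma+1)\nu^\sigma V-\sigma\nu^{\sigma+1}\ge\nu^{\sigma+1}=3^{-(\sigma+1)}k^{-\tau}.\qquad∎$$

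Part (a) is exact for $k\ge3.5$ when $\sigma=1$, and for $k\ge2.1$ when $\sigma=4$. In this range, one interchange makes the worst-case guarantee of the best equilibrium no better than that of the type-blind one.

### C. Networks Without an Interchange

**Theorem 3.** *Let $G$ be acyclic, with at least two routes and no interchange. For each of the three classes $\mathcal C$,*

$$\tfrac12k^p\le\mathrm{PoS}(G,\mathcal C)\le4(10N)^\sigma k^p .$$

*Proof.* The main step is the following lemma, which uses only continuity and elementwise monotonicity of the delays. Write $c_P(q)$ for the delay of route $P$ under $q$.

**Lemma 5.** *Let $G$ be acyclic with no interchange. Let $q$ send all human-driven flow along a route $P$ and all autonomous flow along a route $Q$. Then some equilibrium $z$ satisfies $\Lambda(z)\le c_P(q)+c_Q(q)$.*

Rescale so that $|D|=1$. Assume $X\le Y$, as the argument is symmetric in the types. Let $z^*$ be optimal, with cost $C^*$, and decompose each type's flow into at most $N$ routes.

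The routes carrying at least $Y/(2N)$ autonomous flow together carry at least $Y/2$. One of them, $Q$, therefore has $c_Q(z^*)\le2C^*/Y$. If $X>0$, choose $P$ for the human-driven flow in the same way.

If $X\ge k^{-p}$, apply Lemma 5. Since $q\le2Nz^*$, Lemma 1(a) gives

$$\Lambda(z)\le(2N)^\sigma\Bigl(\frac2X+\frac2Y\Bigr)C^*\le4(2N)^\sigma k^p\,C^* .$$

If $X<k^{-p}$, then $g(X/Y)\le1+4k^{1-p}\le5k^{1-p}$. No road carries more than $D$, so every equilibrium satisfies

$$\Lambda(z)\le\sum_{i\in Q}c_i(X,Y)\le5^\sigma k^p\sum_{i\in Q}c_i(0,Y)\le4(10N)^\sigma k^p\,C^* .$$

The lower bound follows from (2) and Example 1. ∎

Call a network *two-way* if it arises from an undirected two-terminal graph by allowing both directions on each edge and discarding roads that lie on no route. By [12], [14], there are two possibilities for such a graph. Either it is series-parallel, and all routes traverse each edge in the same direction, or it contains a subdivided Wheatstone network joined to $s$ and $t$ by disjoint paths. In the second case the two directions of the bridge give an interchange. Since $p<\tau<\sigma$, the three theorems yield a characterization.

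**Corollary 1.** *Fix $\sigma$, one of the three classes, and an acyclic or two-way network with at least two routes. As $k\to\infty$, the PoS is $\Theta(k^{\sigma/(\sigma+1)})$ if and only if the network has no interchange. Otherwise it is $\Theta(k^\tau)$ for $\mathcal C^1$ and $\mathcal C^2$, and $\Theta(k^\sigma)$ for $\mathcal C^\pm$.*

## V. LOWER BOUNDS BY EXAMPLE

In the first two examples we select a subnetwork of $G$. Every road outside it receives a constant delay so large that no equilibrium uses it. Roads inside it have zero delay unless stated otherwise.

**Example 1 (two lanes).** This extends Example 2 of [1]. Any network with two routes contains two lanes: follow one route from where it leaves the other until it first returns.

Give one road of the first lane delay $1$. Give one road of the second lane spacings $(h,\bar h)=(k,1)$ and delay $(\ell/g(m))^\sigma$. Let $D=(m,1)$, and note that $\ell(m,1)=g(m)$ in both models.

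The second lane has delay below $1$ unless it carries all the traffic. So the only equilibrium puts everything there, at cost $1+m$. Moving the human-driven vehicles to the first lane gives cost $m+g(m)^{-\sigma}$. Hence the PoS is at least $B$ in each class.

**Example 2 (an interchange).** Keep the two routes and two crossovers of an interchange. Call the first and last roads of one lane $H_1$ and $A_2$, and those of the other lane $A_1$ and $H_2$. The two H roads share one pair of spacings, and the two A roads share another. Each of these four roads has delay

$$c_i=\Bigl(\frac{2\ell_i}{h_iX+\bar h_iY}\Bigr)^{\sigma}.$$

Each crossover road has constant delay $\delta>0$.

Every route of the subnetwork uses exactly one of $H_1,A_1$ and exactly one of $H_2,A_2$. The two straight routes incur no further delay. Routes of the kinds $H_1H_2$ and $A_1A_2$ incur at least $\delta$ more, and each kind has a route incurring at most $N\delta$ more.

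Consider any equilibrium. The delays of $H_1$ and $A_1$ differ by at most $N\delta$. Otherwise the slower road would carry flow, and its users would gain by switching. The same holds for $H_2$ and $A_2$.

The kinds $H_1H_2$ and $A_1A_2$ cannot both be used, because their delays sum to more than those of the two straight routes. So either every vehicle uses an H road, or every vehicle uses an A road. In the first case the loads on the two H roads sum to at least $hX+\bar hY$ by Lemma 1(a), so by convexity their delays sum to at least $2$. In the second case the same holds for the A roads. Therefore every equilibrium has

$$\Lambda\ge2-2N\delta .$$

Compare this with the routing that sends human-driven vehicles over $H_1H_2$ and autonomous vehicles over $A_1A_2$, and let $\delta\to0$.

- For $\mathcal C^\pm$, take $D=(1,1)$, with spacings $(1,k)$ on the H roads and $(k,1)$ on the A roads. In the limit, equilibria cost at least $4$ and the comparison routing costs $4\kappa^{-\sigma}$. After rescaling delays, this also proves the second claim of Proposition 1.
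- For $\mathcal C^1$ and $\mathcal C^2$, take $D=(m_1,1)$ with $m_1=k^{-\sigma/(2\sigma+1)}$. Use spacings $(1,1)$ on the H roads and $(k,1)$ on the A roads. In the limit, equilibria cost at least $2$, while the comparison routing costs at most
$$2m_1(2m_1)^\sigma+2\Bigl(\frac2{km_1}\Bigr)^\sigma=2^{\sigma+2}k^{-\tau}.$$

These are the lower bounds of Theorem 2.

Neither example depends on congestible roads having zero free-flow delay. Adding the same small constant to the two, or four, distinguished roads leaves the equilibria unchanged.

**Example 3 (two origins).** The common origin cannot be dropped. Take two roads into $t$, with delays $c_1=(kx+y)^\sigma$ and $c_2=(x+ky)^\sigma$, and one unit of each type starting from its own origin. Human-driven vehicles reach road 1 at no delay and road 2 at delay $\delta>0$. For autonomous vehicles it is the reverse.

If a human-driven vehicle used road 2 at equilibrium, then $c_1>c_2$. All autonomous vehicles would then use road 2, giving $c_2\ge k^\sigma\ge c_1$, a contradiction. By symmetry, no autonomous vehicle uses road 1. The only equilibrium thus costs $2k^\sigma$, while the optimum costs at most $2+2\delta$.

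## VI. CONCLUSION

For one origin–destination pair, choosing among equilibria can reduce the worst-case inefficiency of mixed autonomy to a quantity sublinear in $k$, for any fixed polynomial degree. Among acyclic and two-way networks, this is possible exactly when there is no interchange.

Several points remain open. The exact constants are not determined for two-sided series-parallel networks, for interchanges under one-sided or small two-sided asymmetry, or in Theorem 3, whose upper bound depends on the size of the network. The characterization does not cover all directed networks with cycles. We have not treated model 2 with $\bar h_i>h_i$, where delays need not be elementwise monotone. Finally, the good equilibria are obtained by fixed-point arguments, and we make no claim about computing them efficiently.

## VII. APPENDIX

### A. Proof of Lemma 1

We drop the road index. The claim about delays in (a) follows from $t\ge0$ and $\sigma_i\le\sigma$, so it suffices to argue about loads.

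In model 1, parts (a) and (c) are immediate. Part (b) follows from $\ell(z')-\ell(z)\le m|z|\max(h,\bar h)\le km\,\ell(z)$.

In model 2, with $\alpha=y/(x+y)$,

$$\partial_x\ell=h+(h-\bar h)\alpha^2\ \ge\ \partial_y\ell=h-(h-\bar h)\alpha(2-\alpha)\ \ge\ \bar h .$$

Together with $y^2/(x+y)\le y$, this gives (a) and (c). For (b), scale so that $|z|=1$. Since $y'\ge y$ and $h\le k\ell(z)$,

$$(1+m)\ell(z')=h(1+m)^2-(h-\bar h)y'^2\le\ell(z)+h(2m+m^2)\le(1+2km+km^2)\,\ell(z).\qquad∎$$

### B. Proof of Lemma 2

Let $f$ be a total flow of value $|D|$. We split it into types by descending a series-parallel decomposition of $G$. A component $H$ has throughput $D_H\in\mathbb R^2_{\ge0}$ under $q$ and $F_H\ge0$ under $f$. We assign it a vector $Z_H\ge0$ with $|Z_H|=F_H$, starting from $Z_G=D$.

The parts of a series component inherit $Z_H$. For a parallel component with parts 1 and 2, first write $Z_H=U_1+U_2$ by dividing each coordinate in the proportions used by $q$. If that coordinate of $D_H$ is zero, divide it equally. Some part $j$ has $F_j\le|U_j|$. Give it

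$$Z_j=F_j\,U_j/|U_j|,$$

read as $0$ if $U_j=0$, and give the other part $Z_H-Z_j$. When both parts qualify, either choice yields $Z_1=U_1$ and $Z_2=U_2$. The resulting routing $z(f)$ is therefore continuous in $f$, and its total flow is $f$.

Call $H$ *light* if $Z_H\le D_H$ and $D_H\ne0$. The whole network is light, and so are both parts of a light series component. In a light parallel component, the part $j$ above has $Z_j\le U_j\le D_j$. Either it is light, or $D_j=0$ and the other part is light. Descending, we find for every $f$ a route of light roads. Its delay under $z(f)$ is at most $M(q)$.

By (VI), some $f$ minimizes $f'\mapsto\sum_ic_i(z_i(f))f_i'$ over total flows of value $|D|$. For this $f$, the routing $z(f)$ is an equilibrium with $\Lambda\le M(q)$. ∎

### C. Proof of Lemma 3

We prove the following by induction on the network. If $q$ routes $D\neq0$ and $D'\in\mathcal S(D,\gamma)$ is nonzero, then some routing $q'$ of $D'$ has $\gamma M(q')\le C(q)$.

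For a single road this is (ii). In a series composition, both $M$ and $C$ add.

In a parallel composition, let the parts carry $D_1,D_2$ at costs $C_1,C_2$. If one part is unused, apply the hypothesis to the other. If a part is used at zero cost, it contains a route of identically zero delay, and we send $D'$ along that route. Otherwise put $\gamma_j=\gamma C_j/C(q)$. By (i), $D'=D_1'+D_2'$ with $D_j'\in\mathcal S(D_j,\gamma_j)$. Routing the nonzero pieces by induction gives

$$M(q')\le\max_jC_j/\gamma_j=C(q)/\gamma .$$

Finally, take $q$ optimal and $D'=D$, and apply Lemma 2 to $q'$. ∎

### D. Proof of Lemma 4

Write $q_i=(x_i^*,y_i^*)$. We claim that on each road

$$|q_i|c_i(q_i)+\sigma\nu^{\sigma+1}|z_i|c_i(z_i)\ge\bigl(x_i^*\psi(v_h)+y_i^*\psi(v_a)\bigr)c_i(z_i). \tag{4}$$

Since $\psi\le1$, this is clear if $q_i=0$ or $c_i(q_i)\ge c_i(z_i)$. Otherwise $\ell_i(z_i)>\ell_i(q_i)>0$. Put $r=|z_i|/|q_i|$ and $v=(v_hx_i^*+v_ay_i^*)/|q_i|$.

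Lemma 1(a) gives $\ell_i(q_i)/\ell_i(z_i)\ge v/r$, and hence $c_i(q_i)\ge(v/r)^\sigma c_i(z_i)$. By the weighted arithmetic–geometric mean inequality,

$$(v/r)^\sigma+\sigma\nu^{\sigma+1}r\ge(\sigma+1)\nu^\sigma v^p\ge\psi(v).$$

Concavity of $\psi$ now gives (4).

Every route has delay at least $\Lambda(z)$ under $z$. Thus $\sum_ix_i^*c_i(z_i)\ge(1-\alpha)C(z)$ and $\sum_iy_i^*c_i(z_i)\ge\alpha C(z)$. Summing (4) over the roads completes the proof. ∎

### E. Proof of Lemma 5

Write $i^-$ and $i^+$ for the tail and head of road $i$. For a routing $z$, let $\pi(v)$ be the least delay from $s$ to node $v$. For $i\in P$, define the open interval

$$T_i^P=\Bigl(\max\{\pi(v):v\text{ lies on }P\text{ no later than }i^-\},\ \pi(i^+)\Bigr),$$

which may be empty. These intervals are disjoint, are ordered along $P$, and cover $(0,\Lambda(z))$ up to finitely many points. Also $T_i^P\subseteq(\pi(i^-),\pi(i^+))$, so its length is at most $c_i(z_i)$. Define $T_j^Q$ for $j\in Q$ in the same way.

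For $i\in P\setminus Q$ and $j\in Q\setminus P$, put

$$w_{ij}(z)=\operatorname{length}(T_i^P\cap T_j^Q)\;y_i\,x_j .$$

This is continuous in $z$. If it is positive, call $i$ and $j$ *partners*. A road with a partner is *marked*.

*Step 1: an equilibrium with no marked road suffices.* Almost every $\theta\in(0,\Lambda(z))$ lies in some $T_i^P\cap T_j^Q$. As $i$ and $j$ are not partners, we have $i\in Q$, or $y_i=0$, or $j\in P$, or $x_j=0$. In the first two cases $z_i\le q_i$, and in the last two $z_j\le q_j$. So the intervals of roads whose flow is at most their flow under $q$ cover almost all of $(0,\Lambda(z))$. Their total length is at most $c_P(q)+c_Q(q)$.

*Step 2: choosing the equilibrium.* Let $\Phi_z(z')=\sum_{i,j}w_{ij}(z)(y_i'+x_j')$. For $\varepsilon>0$, (VI) gives a routing $z^\varepsilon$ that minimizes

$$z'\mapsto\sum_ic_i(z_i^\varepsilon)|z_i'|+\varepsilon\,\Phi_{z^\varepsilon}(z').$$

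Let $z$ be a limit point as $\varepsilon\to0$. It is an equilibrium. From now on, intervals and marks refer to $z$.

Let $G_x$ and $G_y$ consist of the roads with $x_i>0$ and $y_i>0$, respectively. We claim that the following two routes cannot both exist:

- a route in $G_y$ containing a marked $P$-road and no marked $Q$-road;
- a route in $G_x$ containing a marked $Q$-road and no marked $P$-road.

Suppose they did. Exchange a small amount of autonomous flow on the first route with the same amount of human-driven flow on the second. This preserves all total flows and strictly decreases $\Phi_z$. For $z^\varepsilon$ close to $z$, the same exchange is feasible and strictly decreases $\Phi_{z^\varepsilon}$, contradicting the choice of $z^\varepsilon$.

The argument is symmetric in the two types, so we may assume:

(∗) *Every route in $G_y$ with a marked $P$-road also has a marked $Q$-road.*

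*Step 3: a marked road forces an interchange.* Suppose marked roads exist. Marked $P$-roads lie in $G_y$, and every road of $G_y$ lies on a route in $G_y$. Since $z$ is an equilibrium, $\pi$ is nondecreasing along paths in $G_y$. It increases strictly across marked roads.

Call a marked $P$-road *clean* if it can be reached from $s$ in $G_y$ without using a marked $Q$-road. The first marked road $i$ of $P$ is clean. Indeed, a marked $Q$-road $j$ preceding it in $G_y$ would have $\pi(j^+)\le\pi(i^-)$, and a partner of $j$ would then precede $i$ on $P$.

Let $i_0$ be the last clean road of $P$. By (∗), some marked $Q$-road of $G_y$ is reachable from $i_0^+$ within $G_y$. Among these, choose $j$ with $\pi(j^+)$ least. Then there is a route $R$ in $G_y$ that passes through $i_0$ and later $j$, with no marked $Q$-road before $j$.

Let $i$ be a partner of $j$, and pick $\theta\in T_i^P\cap T_j^Q$. Since $\theta>\pi(j^-)\ge\pi(i_0^+)$, road $i$ follows $i_0$ on $P$. It is therefore not clean. Let $R'$ be a route in $G_y$ through $i$.

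The route $R$ crosses the level $\pi=\theta$ on road $j$, and $R'$ crosses it on road $i\neq j$. By acyclicity, their common nodes occur in the same order on both. Let $a$ be the last common node with $\pi<\theta$, and let $b$ be the first with $\pi>\theta$. The segments $L=R[a,b]$ and $L'=R'[a,b]$ are then lanes, with $j\in L$ and $i\in L'$.

The path $R[s,a]$ has no marked $Q$-road, and $i$ is not clean. Hence $L'$ contains a marked $Q$-road $j_0$ before $i$. It satisfies

$$\pi(j_0^+)\le\pi(i^-)<\theta<\pi(j^+).$$

This has two consequences. First, $j_0$ precedes $j$ on $Q$. Second, by the choice of $j$, the road $j_0$ is not reachable from $i_0^+$ in $G_y$. So $a$ comes strictly before $i_0^+$ on $R$, which means $i_0\in L$.

Thus $L$ contains $i_0$ followed by $j$, and $L'$ contains $j_0$ followed by $i$. The route $P$ leads from the interior node $i_0^+$ of $L$ to the interior node $i^-$ of $L'$. The route $Q$ leads from the interior node $j_0^+$ of $L'$ to the interior node $j^-$ of $L$. By acyclicity, neither of these subpaths meets $R[s,a]$ or $R[b,t]$. Each therefore contains a crossover, and the two crossovers run in opposite directions.

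This is an interchange, contrary to the hypothesis. Hence $z$ has no marked road, and Step 1 completes the proof. ∎
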